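\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{multirow}
\usepackage{float}

\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Tight Deterministic Bounds for Bridge Location with Optional Preferences and Min-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Deterministic Bounds for Min-Variant Bridge Location}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
A planner must place a bridge between two parallel lines, each of which holds one facility. Every agent privately knows her location and the facilities she is interested in. Under the min-variant cost, she pays her distance to the nearest of these facilities, and crossing the bridge is free. Geng, Liu, Qin, and Fang showed that the best approximation ratio of a deterministic strategyproof mechanism lies in $[2,3]$ for the social cost and in $[5/3,3]$ for the maximum cost, and asked whether these gaps can be closed.

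We close both. For the social cost, we prove a lower bound of $3-8/(k+3)$ with $k\ge2$ agents on each line, so the best ratio over all numbers of agents is $3$. For the maximum cost, we give a group-strategyproof $2$-approximation mechanism and a matching lower bound with three agents. The mechanism sometimes builds the bridge outside the interval between the facilities, which we show is necessary for any ratio below $3$. Finally, when every agent is known to be interested in her local facility, we give a deterministic group-strategyproof $2$-approximation mechanism for the social cost. This closes the deterministic gap $[2,3]$ in the nearest-facility model of Qin, Wang, Lin, Fang, and Liu.
\keywords{Facility location \and bridge location \and optional preferences \and strategyproofness \and money burning}
\end{abstract}

\section{Introduction}

When the site of a public project is chosen from the reports of its users, a user may lie in order to pull the site in her direction. A mechanism is strategyproof if such lies never help. Without payments, this requirement often rules out optimal decisions. Approximate mechanism design without money, initiated by Procaccia and Tennenholtz~\cite{pt}, asks how close to optimal a strategyproof mechanism can be.

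In bridge location, the project is a crossing between two regions that already have one facility each. Z.~Qin et al.~\cite{qin24} studied agents who all travel to the opposite region, and G.~Qin et al.~\cite{qin26} studied agents who all travel to the nearer facility. Geng et al.~\cite{geng} introduced optional preferences, where each agent reports whether she is interested in one facility or in both. An agent interested in both pays the maximum, the sum, or the minimum of her two distances. For the first two variants, Geng et al.\ found the best deterministic ratios under both the social cost and the maximum cost. For the min-variant, they left a gap under each objective.

The min-variant contains both earlier models. It describes, for example, two clinics on opposite banks of a river, where some patients may visit either clinic and others need a particular one. Its difficulty is that an agent who accepts both facilities stops caring about the bridge once it is too far away, while an agent who must cross never does.

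In this paper, we determine the best deterministic ratio for the min-variant under both objectives. The answer depends on bridge positions outside the interval between the two facilities. Every agent weakly prefers the nearer endpoint of the interval to such a position, so these positions are not needed for optimization. They do matter for incentives, because the detour they impose works as a price. Our mechanisms charge such prices, and our lower bounds show the limits of charging them.

\subsection{Related Work}

Moulin~\cite{moulin} characterized strategyproof rules for single-peaked preferences on a line. Approximation ratios for one and two facilities were studied by Procaccia and Tennenholtz~\cite{pt} and by Lu et al.~\cite{lu}. Our social cost lower bound uses two standard tools from this literature: option sets~\cite{bp}, and the fact that identical agents cannot jointly manipulate a strategyproof mechanism~\cite{lu}.

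\par\smallskip\noindent\textbf{Facility Location Games with Optional Preferences.}
Agents who care about a subset of the facilities were considered by Serafino and Ventre~\cite{sv} under the sum-variant cost. The min-variant was studied by Chen et al.~\cite{chen} and Li et al.~\cite{li}. In these papers the planner places the facilities themselves.

\par\smallskip\noindent\textbf{Facility Location Games with Prelocated Facilities.}
Chan and Wang~\cite{cw} and Chan et al.~\cite{clqw} considered adding a shortcut or a pathway to an existing line. The two papers closest to ours are \cite{geng} and \cite{qin26}. For the min-variant, Geng et al.~\cite{geng} gave a $3$-approximation mechanism for each objective, with lower bounds of $2$ for the social cost and $5/3$ for the maximum cost. Their mechanisms always choose a position between the facilities. When all agents are interested in both facilities, G.~Qin et al.~\cite{qin26} showed that the best social cost ratio lies in $[2,3]$ for deterministic mechanisms and in $[1.1,2]$ for randomized ones. They also gave a group-strategyproof mechanism that minimizes the maximum cost in their model. It moves the bridge beyond a facility by an amount that depends on the reports from the other line. We take this idea from them.

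\par\smallskip\noindent\textbf{Money Burning and Cost Sharing.}
Degrading an outcome in place of collecting a payment is known as money burning; see Hartline and Roughgarden~\cite{hr}. Our social cost mechanism makes one side burn an amount equal to the other side's bid, in the spirit of the second-price auction~\cite{vickrey} and the two-group auction of Fiat et al.~\cite{fghk}. The amount is split into equal shares subject to individual caps, as in the uniform rule~\cite{sprumont}.

\subsection{Our Contributions}

All our results concern deterministic mechanisms, the min-variant cost, and a bridge with zero traversal cost. Table~\ref{tab:results} compares them with the earlier bounds.

For the social cost, we raise the lower bound from $2$ to $3$, which shows that the mechanism of Geng et al.\ is best possible. The bound is approached as the number of agents on both lines grows. It assumes neither anonymity nor any restriction on the output. We also show that the best ratio drops to $2$ on the \emph{local-option domain}, where every agent is known to be interested in her local facility. This domain includes the model of~\cite{qin26}, where the ratio $2$ was previously reached only with randomization.

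For the maximum cost, we lower the upper bound from $3$ to $2$ and raise the lower bound from $5/3$ to $2$. We also prove that strategyproof mechanisms confined to the interval between the facilities cannot beat $3$.

\begin{table}[H]
\caption{Deterministic strategyproof ratios for the min-variant, over all numbers of agents. The earlier bounds in the second row are for agents interested in both facilities.}\label{tab:results}
\centering
\scriptsize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Social objective & Setting & Earlier bounds & Upper bound & Lower bound\\
\hline
\multirow{2}{*}{Social cost} & general & $[2,3]$ \cite{geng} & $3$ \cite{geng} & $\mathbf 3$ (Theorem~\ref{thm:sc-lb})\\
 & local-option domain & $[2,3]$ \cite{qin26} & $\mathbf 2$ (Theorem~\ref{thm:sc-ub}) & $2$ \cite{qin26}\\
\hline
\multirow{2}{*}{Maximum cost} & general & $[5/3,3]$ \cite{geng} & $\mathbf 2$ (Theorem~\ref{thm:mc-ub}) & $\mathbf 2$ (Theorem~\ref{thm:mc-lb})\\
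 & bridge between facilities & $[5/3,3]$ \cite{geng} & $3$ \cite{geng} & $\mathbf 3$ (Theorem~\ref{thm:interval})\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

We use the model of~\cite{geng}. The regions are parallel lines $L_1$ and $L_2$ with a common real coordinate. Facility $F_1$ is at $1$ on $L_1$, and facility $F_2$ is at $0$ on $L_2$. There are disjoint sets of agents $M$ on $L_1$ and $N$ on $L_2$, of sizes $m$ and $n$. The \emph{type} of an agent consists of her location, written $x_i\in\R$ for $i\in M$ and $y_j\in\R$ for $j\in N$, and the nonempty set of facilities she is interested in. An instance $\mathbf c$ lists all types. The sets $M_1$, $M_2$, and $M_{12}$ contain the agents of $M$ interested in only $F_1$, in only $F_2$, and in both. The sets $N_1$, $N_2$, and $N_{12}$ partition $N$ in the same way. Thus $M_2\cup N_1$ is the set of agents who must cross. A bridge at $s\in\R$ joins the two points with coordinate $s$ and is free to traverse.

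\subsection*{Individual costs}

Agent $i\in M$ is at distance $|x_i-1|$ from $F_1$ and $|x_i-s|+|s|$ from $F_2$. Agent $j\in N$ is at distance $|y_j|$ from $F_2$ and $|y_j-s|+|s-1|$ from $F_1$. The \emph{min-variant cost} $C_a(s)$ of an agent $a$ is her smallest distance to a facility she is interested in. We often use the identity
\begin{equation}\label{eq:cross}
|x-s|+|s|=|x|+2\dist(s,I_x),
\end{equation}
where $I_x$ is the closed interval with endpoints $0$ and $x$. An agent is \emph{idle} if she is located at her local facility and is interested only in it. Her cost is always $0$.

\subsection*{Social objectives}

The social cost is $\SC(s)=\sum_{a\in M\cup N}C_a(s)$, and the maximum cost is $\MC(s)=\max_{a\in M\cup N}C_a(s)$. Their minima over $s\in\R$ are $\OPT_{\SC}$ and $\OPT_{\MC}$.

A deterministic mechanism $f$ maps each reported instance to a position in $\R$. It is a $\rho$-approximation for the social cost if $\SC(f(\mathbf c))\le\rho\OPT_{\SC}$ on every instance $\mathbf c$, and likewise for the maximum cost. An agent may report any type on her own line. The mechanism is \emph{strategyproof} if no agent can strictly lower her true cost by misreporting, whatever the others report. It is \emph{group-strategyproof} if no nonempty coalition has a joint misreport that strictly lowers the true cost of every member.

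The model has a \emph{mirror symmetry}: exchange the two lines and the two facilities, and replace every coordinate $z$ by $1-z$. If $\bar{\mathbf c}$ is the mirror image of $\mathbf c$, then the mechanism $\bar f(\mathbf c)=1-f(\bar{\mathbf c})$ has the same incentive properties and approximation ratio as $f$.

Our mechanisms summarize how much an agent cares about the bridge by one number, her \emph{stake}:
\[
v_i=\begin{cases}\med\{0,1-2x_i,1\},& i\in M_2\cup M_{12},\\ 0,& i\in M_1,\end{cases}
\]
\[
v_j=\begin{cases}\med\{0,2y_j-1,1\},& j\in N_1\cup N_{12},\\ 0,& j\in N_2.\end{cases}
\]

\begin{lemma}[Stakes and prices]\label{lem:shape}
The following hold for every $i\in M$.
\begin{enumerate}
\item[(a)] The function $C_i$ is $2$-Lipschitz, nonincreasing on $(-\infty,0]$, and nondecreasing on $[0,\infty)$. Moreover, $C_i(1/2)=C_i(0)+v_i$.
\item[(b)] If $v_i>0$, then $C_i(1/2)\ge(1+v_i)/2$, with equality if also $v_i<1$.
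\item[(c)] If $i\notin M_2$, then $C_i(s)\le C_i(1/2)$ for all $s$, with equality for $s\ge1/2$. If also $v_i=0$, then $C_i$ is constant.
\item[(d)] Let $p\in[0,1)$. Then $C_i(-p/2)\le C_i(0)+p$. Moreover, $C_i(-p/2)<C_i(1/2)$ if and only if $v_i>p$.
\end{enumerate}
For $j\in N$, the same statements hold for the function $s\mapsto C_j(1-s)$, with $N_1$ in place of $M_2$.
\end{lemma}

\noindent\textbf{The proofs of all lemmas and theorems are in Appendix~A.}

By part~(a), each objective has an optimal position in $[0,1]$. By part~(d), we may read the position $-p/2$ as a win for $L_1$ at price $p$: an agent on $L_1$ prefers it to the midpoint exactly when her stake exceeds $p$. Similarly, $1+p/2$ is a win for $L_2$ at price $p$.

\section{Social Cost}

We first prove that prices cannot improve on the ratio $3$ under general optional preferences. We then show that they give the ratio $2$ when no agent is forced to cross.

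\subsection{General Optional Preferences}

We start with the partial group-strategyproofness property of Lu et al.~\cite{lu}, stated for our model.

\begin{lemma}\label{lem:partial}
Under a strategyproof mechanism, agents on the same line who have the same type cannot lower their common cost by a joint misreport.
\end{lemma}

Fix a deterministic strategyproof mechanism $f$ and numbers $m,n\ge1$. Write an instance as $(P,Q)$, where $P$ and $Q$ are the type profiles on $L_1$ and $L_2$. Define
\[
O(Q)=\{f(P,Q):P\text{ is a profile on }L_1\},\qquad
\lambda(Q)=\inf\bigl(O(Q)\cap[0,\infty)\bigr),
\]
with $\inf\varnothing=\infty$. Thus $\lambda(Q)<1/2$ means that the agents on $L_1$ can obtain a position in their own half without paying a price.

For $x\in[0,1]$, let $g_Q(x)$ be the output when $L_2$ reports $Q$ and every agent on $L_1$ reports location $x$ and interest in $F_2$ only. By Eq.~\eqref{eq:cross} and Lemma~\ref{lem:partial},
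\begin{equation}\label{eq:nearest}
g_Q(x)\text{ is a point of }O(Q)\text{ nearest to the interval }[0,x].
\end{equation}
Let $Y$ be the type on $L_2$ with location $1$ and interest in $F_1$ only. Its cost is $2|1-s|$, so it is hurt by any price charged to $L_1$. Varying $x$ in \eqref{eq:nearest} lets us compare the option sets before and after one agent switches to $Y$.

\begin{lemma}\label{lem:transfer}
Let $Q'$ be obtained from $Q$ by changing the type of one agent to $Y$.
\begin{enumerate}
\item[(a)] If $\lambda(Q)\le1$, then $\lambda(Q)\le\lambda(Q')$.
\item[(b)] If $\theta\in[0,1)$, $\lambda(Q)\le\theta$, and $|g_{Q'}(0)|\le\theta$, then $\lambda(Q')\le\theta$.
\end{enumerate}
\end{lemma}

We apply the lemma as follows. When all agents on $L_2$ are idle, $L_1$ can win at no price. We turn these agents, one at a time, first into type $Y$ and then into a type with a tiny stake. If the ratio is below $3$ and there are enough agents, part~(b) preserves the free option of $L_1$ in the first step, and part~(a) preserves it in the second. By symmetry, both lines have a free option when all stakes are tiny, and no output can satisfy both.

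\begin{theorem}\label{thm:sc-lb}
Let $k=\min\{m,n\}\ge2$. Under the min-variant cost, every deterministic strategyproof mechanism has approximation ratio at least $3-\frac{8}{k+3}$ for the social cost. Hence no such mechanism achieves a constant ratio below $3$ for all numbers of agents.
\end{theorem}

Geng et al.~\cite[Theorem~3]{geng} give a deterministic strategyproof $3$-approximation mechanism for this setting, so the constant $3$ is tight.

\subsection{The Local-Option Domain}

In the local-option domain, all true and reported instances satisfy $M_2=N_1=\varnothing$. An agent on the losing line then uses her local facility and is unaffected by the price. We let the line with the larger total stake win, and choose the price so that its agents together lose the total stake of the other line.

\par\smallskip
\noindent\textbf{Mechanism 1.} Compute $V=\sum_{i\in M}v_i$ and $W=\sum_{j\in N}v_j$, and output
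\[
s=\begin{cases}
-p/2,&\text{if }V>W,\text{ where }\sum_{i\in M}\min\{v_i,p\}=W,\\[2pt]
1+p/2,&\text{if }W>V,\text{ where }\sum_{j\in N}\min\{v_j,p\}=V,\\[2pt]
1/2,&\text{if }V=W.
\end{cases}
\]

On $[0,\max_{i\in M}v_i]$, the function $p\mapsto\sum_{i\in M}\min\{v_i,p\}$ increases strictly and continuously from $0$ to $V$. So if $V>W$, the price is unique and lies in $[0,1)$. The same holds if $W>V$.

\begin{theorem}\label{thm:sc-ub}
On the local-option domain with min-variant cost, Mechanism~1 is group-strategyproof and is a $2$-approximation for the social cost.
\end{theorem}

G.~Qin et al.~\cite[Theorem~6]{qin26} prove that every deterministic strategyproof mechanism has social cost ratio at least $2$ when all agents are interested in both facilities. Mechanism~1 is therefore best possible, both in their model and on the whole local-option domain.

\section{Maximum Cost}

We return to general optional preferences. We first allow any output in $\R$, as the model does, and then consider outputs in $[0,1]$.

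\subsection{Unrestricted Bridge Positions}

If all agents are interested in both facilities, a strategyproof mechanism can minimize the maximum cost exactly~\cite{qin26}. A single agent who must cross changes this, since she cannot escape a high price.

\begin{theorem}\label{thm:mc-lb}
Let $m\ge2$ and $n\ge1$. Under the min-variant cost, every deterministic strategyproof mechanism has approximation ratio at least $2$ for the maximum cost. This holds even if preferences are public.
\end{theorem}

The matching mechanism builds on Mechanism~1 of~\cite{qin26}, which in our terms is a second-price auction between the extreme agents of the two lines. We change it in two ways. First, bids are capped at $1$ and ties go to the midpoint, which limits the detour of a winner who must cross. Second, a line cannot win if some agent on the other line must cross, because such an agent would lie to reduce the price. We use the midpoint in that case too. The cost of that same agent then gives the lower bound on the optimum that the analysis needs.

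\par\smallskip
\noindent\textbf{Mechanism 2.} Compute $\alpha=\max_{i\in M}v_i$ and $\beta=\max_{j\in N}v_j$, where an empty maximum is $0$, and output
\[
s=\begin{cases}
-\beta/2,&\text{if }\alpha>\beta\text{ and }N_1=\varnothing,\\
1+\alpha/2,&\text{if }\beta>\alpha\text{ and }M_2=\varnothing,\\
1/2,&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:mc-ub}
Under the min-variant cost with private locations and preferences, Mechanism~2 is group-strategyproof and is a $2$-approximation for the maximum cost.
\end{theorem}

\subsection{Bridge Positions Between the Facilities}

Both of our mechanisms can leave $[0,1]$, although that interval always contains an optimal position. This cannot be avoided. The argument is close to one case in the proof of~\cite[Theorem~6]{qin26}.

\begin{theorem}\label{thm:interval}
Under the min-variant cost, every deterministic strategyproof mechanism with outputs in $[0,1]$ has approximation ratio at least $3$ for the maximum cost and at least $3$ for the social cost. This holds even with one agent on each line, both known to be interested in both facilities.
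\end{theorem}

The strategyproof $3$-approximation mechanism for the maximum cost in~\cite[Theorem~8]{geng} has outputs in $[0,1]$, so it is best possible within that class.

\section{Conclusion and Future Work}

For bridge location with optional preferences and min-variant cost, the best deterministic strategyproof ratio over all numbers of agents is $3$ for the social cost and $2$ for the maximum cost. Together with the max-variant and sum-variant results of Geng et al.~\cite{geng}, this settles all six combinations of individual cost and objective in their model. On the local-option domain, the best social cost ratio is $2$.

Several questions remain. Theorem~\ref{thm:sc-lb} does not give the exact ratio for a fixed number of agents. Our lower bounds do not apply to randomized mechanisms. Our proofs also assume a zero traversal cost, and we do not know how the tight ratios depend on a positive one.

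\clearpage
\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:shape}.}
\begin{proof}
Let $x=x_i$ and $d(s)=|x-s|+|s|$. By Eq.~\eqref{eq:cross}, $d$ is $2$-Lipschitz, nonincreasing on $(-\infty,0]$, and nondecreasing on $[0,\infty)$. The function $C_i$ is $d$, a constant, or the minimum of $d$ and a constant, so it has the same three properties. The Lipschitz bound gives the first claim of~(d). We check the remaining claims in three cases.

If $i\in M_1$, or if $i\in M_{12}$ and $x\ge1/2$, then $v_i=0$ and $C_i$ is constant. In the second situation this is because $d(s)\ge x\ge|x-1|$. All claims follow.

If $i\in M_2$ and $x\ge1/2$, then $v_i=0$, and $C_i(0)=C_i(1/2)=x$ is the minimum of $C_i$. This gives (a) and~(d), while (b) and~(c) do not apply.

Finally, let $i\in M_2\cup M_{12}$ and $x<1/2$. The distance to the local facility is $1-x$, and $d(0)=|x|<1-x=d(1/2)$. Hence $C_i(0)=|x|$ and $C_i(1/2)=1-x$. Their difference is $\min\{1,1-2x\}=v_i$, which gives (a) and~(b). If $i\in M_{12}$, then $C_i\le1-x$ everywhere, and monotonicity gives~(c). For~(d), if $v_i>p$, then $C_i(-p/2)\le C_i(0)+p<C_i(1/2)$. If $v_i\le p<1$, then $x=(1-v_i)/2>0$ and $d(-p/2)=x+p\ge1-x$, so $C_i(-p/2)\ge C_i(1/2)$.

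The claims for $N$ follow by mirror symmetry.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:partial}.}
\begin{proof}
Let $C$ be the common cost function. Replace the truthful reports of the group by the false ones, one agent at a time. Just before her step, the changing agent reports her true type. By strategyproofness, the value of $C$ at the output does not decrease in that step. Hence it does not decrease over the whole sequence.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:transfer}.}
\begin{proof}
The changed agent has type $Y$ in $Q'$ and can produce $Q$ by a misreport. Strategyproofness therefore gives
\begin{equation}\label{eq:Y}
|1-g_{Q'}(x)|\le|1-g_Q(x)|\qquad\text{for all }x\in[0,1].
\end{equation}
In each part, we assume that the conclusion fails and find an $x$ that violates Eq.~\eqref{eq:Y}.

\textbf{Part (a).} Write $\ell=\lambda(Q)\le1$ and suppose that $\lambda(Q')<\ell$. Then $\ell>0$, so $0\notin O(Q)$ and $r=|g_Q(0)|$ is positive. By \eqref{eq:nearest}, every negative point of $O(Q)$ is at most $-r$. Choose $x$ with
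\[
\max\{\lambda(Q'),\ell-r\}<x<\ell.
\]
Then $x\in(0,1)$. The set $O(Q')$ meets $[0,x]$, so $g_{Q'}(x)\in[0,x]$.

The distances from the nonnegative points of $O(Q)$ to $[0,x]$ have infimum $\ell-x<r$, while the negative points are at distance at least $r$. By \eqref{eq:nearest}, the point $g_Q(x)$ attains the overall infimum, so $g_Q(x)=\ell$. Thus
\[
|1-g_Q(x)|=1-\ell<1-x\le|1-g_{Q'}(x)|,
\]
contradicting Eq.~\eqref{eq:Y}.

\textbf{Part (b).} Suppose that $\lambda(Q')>\theta$. Since $|g_{Q'}(0)|\le\theta$, we must have $g_{Q'}(0)=-r$ with $0<r\le\theta$. By \eqref{eq:nearest}, $-r$ is the largest negative point of $O(Q')$. Choose $x$ with
\[
\theta<x+r<\min\{\lambda(Q'),1\}.
\]
Then $x\in(0,1)$. Every nonnegative point of $O(Q')$ exceeds $x+r$, so it is farther from $[0,x]$ than $-r$ is. Hence $g_{Q'}(x)=-r$.

Since $\lambda(Q)\le\theta<x+r$, the set $O(Q)$ has a point in $[0,x+r)$. That point is at distance less than $r$ from $[0,x]$. By \eqref{eq:nearest}, we get $-r<g_Q(x)<x+r<1$. Thus
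\[
|1-g_Q(x)|<1+r=|1-g_{Q'}(x)|,
\]
again contradicting Eq.~\eqref{eq:Y}.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sc-lb}.}
\begin{proof}
By fixing surplus agents to be idle, we may assume that $m=n=k$. Suppose that $f$ is a deterministic strategyproof $\rho$-approximation mechanism with $1\le\rho<3-8/(k+3)$. Then $\rho-1<2(k-1)/(k+3)$, so we can choose $\varepsilon>0$ such that
\begin{equation}\label{eq:theta}
\theta:=\frac{(\rho-1)(k+3)}{4(k-1)}+2\varepsilon<\frac12-\varepsilon.
\end{equation}

Call an agent \emph{marginal} if she is interested in both facilities and is located at $1/2-\varepsilon$ on $L_1$ or at $1/2+\varepsilon$ on $L_2$. Put $J_1=[0,1/2-\varepsilon]$ and $J_2=[1/2+\varepsilon,1]$. By Eq.~\eqref{eq:cross} and its mirror image, a marginal agent on $L_q$, $q\in\{1,2\}$, has cost
\[
\tfrac12-\varepsilon+2\min\{\varepsilon,\dist(s,J_q)\}.
\]
This cost lies in $[1/2-\varepsilon,1/2+\varepsilon]$ and is minimized exactly on $J_q$.

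For $0\le t\le k$, let $Q_t$ be the profile on $L_2$ whose first $t$ agents are marginal and whose other agents are idle. For $t<k$, let $Q_t'$ be obtained from $Q_t$ by giving agent $t+1$ the type $Y$. The same change also turns $Q_{t+1}$ into $Q_t'$.

\textbf{Step 1.} We show that $\lambda(Q_0)=0$ and that $\lambda(Q_t)\le1$ for $1\le t\le k$.

The instance defining $g_{Q_0}(0)$ has social cost $2k|s|$. Its optimum is $0$, so $f$ must output $0$. Hence $\lambda(Q_0)=0$.

Now let $t\ge1$, let all agents on $L_1$ be idle, and let $L_2$ have profile $Q_t$. If the $t$ marginal agents all report $Y$, the reported instance has social cost $2t|1-s|$, so $f$ must output $1\in J_2$. By Lemma~\ref{lem:partial}, the truthful output also lies in $J_2$. Hence $\lambda(Q_t)\le1$.

\textbf{Step 2.} We show that $|g_{Q_t'}(0)|\le\theta$ for $0\le t<k$.

Let $h=g_{Q_t'}(0)$. In the instance defining $h$, each agent on $L_1$ has cost $2|s|$. Using $|1-h|\ge1-|h|$ for the agent of type $Y$, we obtain
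\begin{align*}
\SC(h)&\ge2(k-1)|h|+t(\tfrac12-\varepsilon)+2,\\
\OPT_{\SC}&\le\SC(0)=t(\tfrac12+\varepsilon)+2.
\end{align*}
Since $t\le k-1$ and $\rho<3$, the approximation guarantee gives
\[
2(k-1)|h|\le(\rho-1)\Bigl(\frac t2+2\Bigr)+(\rho+1)t\varepsilon
\le\frac{(\rho-1)(k+3)}2+4(k-1)\varepsilon.
\]
Dividing by $2(k-1)$ yields $|h|\le\theta$.

\textbf{Step 3.} We show by induction that $\lambda(Q_t)\le\theta$ for $0\le t\le k$.

Step~1 covers $t=0$. Suppose that $\lambda(Q_t)\le\theta$ for some $t<k$. By Step~2, Lemma~\ref{lem:transfer}(b) applies to the pair $(Q_t,Q_t')$ and gives $\lambda(Q_t')\le\theta$. By Step~1, Lemma~\ref{lem:transfer}(a) applies to the pair $(Q_{t+1},Q_t')$ and gives $\lambda(Q_{t+1})\le\lambda(Q_t')\le\theta$.

\textbf{Step 4.} Let $\mathbf c$ be the instance in which all $2k$ agents are marginal. By Step~3 and Eq.~\eqref{eq:theta}, $\lambda(Q_k)<1/2-\varepsilon$. So some joint report of the agents on $L_1$ produces an output in $J_1$, where their common cost is minimal. Lemma~\ref{lem:partial} now gives $f(\mathbf c)\in J_1$.

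The same argument applies to the mirrored mechanism $\bar f$. Since $\bar{\mathbf c}=\mathbf c$, it gives $1-f(\mathbf c)\in J_1$, that is, $f(\mathbf c)\in J_2$. This is impossible because $J_1\cap J_2=\varnothing$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sc-ub}.}
\begin{proof}
On this domain, Lemma~\ref{lem:shape}(c) applies to every agent. The mechanism is invariant under mirror symmetry. Let $s_0$ be its truthful output.

We begin with group-strategyproofness. Suppose that a nonempty coalition $S$ changes the output to $s'$ and that every member strictly gains. Primes denote quantities computed from the new reports. By Lemma~\ref{lem:shape}(c),
\begin{equation}\label{eq:gain}
C_a(s')<C_a(s_0)\le C_a(1/2)\qquad\text{for all }a\in S.
\end{equation}
Thus $s'\ne1/2$. By symmetry, assume that $V'>W'$ and $s'=-p'/2$, where $p'\in[0,1)$. Every $j\in N$ has $C_j(s')=C_j(1/2)$, so $S\subseteq M$ and $W'=W$. By Eq.~\eqref{eq:gain} and Lemma~\ref{lem:shape}(d), every $i\in S$ has $v_i>p'$. Since $S$ is nonempty and the other reports are unchanged,
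\[
V>\sum_{i\in M}\min\{v_i,p'\}\ge\sum_{i\in M}\min\{v_i',p'\}=W.
\]
Hence $s_0=-p/2$ with $p\le p'$, so $s'\le s_0\le0$. By Lemma~\ref{lem:shape}(a), no agent in $M$ gains, a contradiction.

We turn to the approximation ratio. By symmetry, assume that $V\ge W$, and let $D=\SC(1/2)$. On $(-\infty,1/2]$, the costs of the agents in $N$ are constant, and those of the agents in $M$ are minimized at $0$. So the least social cost on this half-line is $\SC(0)=D-V$. Likewise, the least social cost on $[1/2,\infty)$ is $D-W$. Therefore
\[
\OPT_{\SC}=\SC(0)\ge\sum_{j\in N}C_j(1/2)=\sum_{j\in N}\bigl(C_j(1)+v_j\bigr)\ge W.
\]

If $V=W$, then $\SC(s_0)=D=\OPT_{\SC}+W$. If $V>W$, then $s_0=-p/2$, and each $j\in N$ has $C_j(s_0)=C_j(0)$. By parts (a), (c), and (d) of Lemma~\ref{lem:shape}, each $i\in M$ has $C_i(s_0)\le C_i(0)+\min\{v_i,p\}$. Summing gives $\SC(s_0)\le\OPT_{\SC}+W$. In both cases, $\SC(s_0)\le2\OPT_{\SC}$.

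\noindent\textbf{Tight Example.} Take one agent at $0$ on $L_1$ and one at $1$ on $L_2$, both interested in both facilities. The mechanism outputs $1/2$, with social cost $2$, whereas $\SC(0)=1$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mc-lb}.}
\begin{proof}
Suppose that $f$ is deterministic and strategyproof, with ratio below $2$. Consider the following instance $\mathbf c$, in which any further agents are idle. Agent~1 is at $0$ on $L_1$ and agent~2 is at $1$ on $L_2$, and each is interested in both facilities. Agent~3 is at $1$ on $L_1$ and is interested only in $F_2$. Their costs are
\begin{gather*}
C_1(s)=\min\{1,2|s|\},\qquad C_2(s)=\min\{1,2|1-s|\},\\
C_3(s)=1+2\dist(s,[0,1]).
\end{gather*}

Move agent~1 to $-1$, and let $s_1$ be the output. In this new instance, all three agents have cost $1$ at $s=0$, so the maximum cost at $s_1$ is below $2$. The moved agent has cost $2$ at every $s\ge1/2$, and agent~3 has cost at least $2$ at every $s\le-1/2$. Hence $|s_1|<1/2$. In $\mathbf c$, agent~1 can therefore obtain cost $C_1(s_1)<1$ by reporting $-1$. Strategyproofness gives $C_1(f(\mathbf c))<1$, so $f(\mathbf c)<1/2$.

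Starting again from $\mathbf c$, move agent~2 to $2$, and let $s_2$ be the output. Now all three agents have cost $1$ at $s=1$. The moved agent has cost $2$ at every $s\le1/2$, and agent~3 has cost at least $2$ at every $s\ge3/2$. Hence $|1-s_2|<1/2$. Strategyproofness gives $C_2(f(\mathbf c))\le C_2(s_2)<1$, so $f(\mathbf c)>1/2$.

The two conclusions contradict each other. Neither deviation changed a preference, so the bound also holds when preferences are public.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mc-ub}.}
\begin{proof}
Let $s_0$ be the truthful output. The mechanism is invariant under mirror symmetry, so it suffices to treat $s_0=1/2$ and $s_0=-\beta/2$.

We begin with group-strategyproofness. Suppose that a nonempty coalition $S$ changes the output to $s'\ne s_0$ and that every member strictly gains. Primes denote quantities computed from the new reports, and all costs are true costs.

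\textbf{Case 1.} $s_0=1/2$. By symmetry, assume that $s'=-\beta'/2$, so $\beta'<\alpha'\le1$ and $N_1'=\varnothing$. The costs of the agents in $N$ are nonincreasing on $(-\infty,1]$, so none of them gains. Hence $S\subseteq M$, $\beta'=\beta$, and $N_1=\varnothing$. A member $i\in S$ has $C_i(-\beta/2)<C_i(1/2)$, so $v_i>\beta$ by Lemma~\ref{lem:shape}(d). Then $\alpha>\beta$ and the truthful output is $-\beta/2$, a contradiction.

\textbf{Case 2.} $s_0=-\beta/2$, where $\beta<\alpha\le1$ and $N_1=\varnothing$. Let $i^*\in M$ have stake $\alpha$. By parts (d) and (a) of Lemma~\ref{lem:shape}, $C_{i^*}(s_0)<C_{i^*}(1/2)\le C_{i^*}(s)$ for all $s\ge1/2$. So $i^*\notin S$ whenever $s'\ge1/2$, and therefore
\begin{equation}\label{eq:top}
s'\ge1/2\quad\Longrightarrow\quad\alpha'\ge\alpha.
\end{equation}

Suppose that $S$ contains some $j\in N$. Since $j\notin N_1$, her cost is constant on $(-\infty,1/2]$. Her gain thus requires $s'=1+\alpha'/2$, with $\alpha'<\beta'\le1$, and $C_j(s')<C_j(1/2)$. Lemma~\ref{lem:shape}(d) gives $\alpha'<v_j\le\beta<\alpha$, contradicting \eqref{eq:top}.

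Hence $S\subseteq M$, $\beta'=\beta$, and $N_1'=\varnothing$. Since $s'\ne s_0$, the first branch of the mechanism does not apply to the new reports. So $s'\ge1/2$ and $\alpha'\le\beta<\alpha$, again contradicting \eqref{eq:top}.

\smallskip
We turn to the approximation ratio. Write $\OPT=\OPT_{\MC}$, and let $s^*\in[0,1]$ be optimal.

\textbf{Case 1.} $s_0=1/2$. By symmetry, assume that $s^*\le1/2$. All costs are $2$-Lipschitz, so
\begin{equation}\label{eq:lip}
\MC(1/2)\le\OPT+(1-2s^*).
\end{equation}

\textbf{Case 1.1.} $N_1\ne\varnothing$. An agent in $N_1$ must travel from the bridge to $F_1$, so $\OPT\ge1-s^*\ge1-2s^*$. Eq.~\eqref{eq:lip} gives $\MC(1/2)\le2\OPT$.

\textbf{Case 1.2.} $\beta=1$. Let $j\in N$ have stake $1$. By parts (a) and (b) of Lemma~\ref{lem:shape}, $\OPT\ge C_j(s^*)\ge C_j(1/2)\ge1$. Again Eq.~\eqref{eq:lip} gives $\MC(1/2)\le2\OPT$.

\textbf{Case 1.3.} $N_1=\varnothing$ and $\beta<1$. Since the first branch was not used, $\alpha\le\beta$. By Lemma~\ref{lem:shape}(a), every agent in $N$ and every agent in $M$ with stake $0$ pays no more at $1/2$ than at $s^*$. Now let $i\in M$ have $v_i>0$. Then $0<v_i\le\beta<1$. For an agent $j\in N$ with stake $\beta$, parts (a) and (b) of Lemma~\ref{lem:shape} give
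\[
C_i(1/2)=\frac{1+v_i}2\le\frac{1+\beta}2=C_j(1/2)\le C_j(s^*)\le\OPT.
\]
So the output is optimal.

\textbf{Case 2.} $s_0=-\beta/2$, where $\beta<\alpha\le1$ and $N_1=\varnothing$. If $\beta=0$, the agents in $N$ have constant costs by Lemma~\ref{lem:shape}(c), and $s_0=0$ minimizes the cost of every agent in $M$. The output is then optimal.

Assume that $\beta>0$. At every $s\le1/2$, an agent in $N$ with stake $\beta$ pays $(1+\beta)/2$. At every $s\ge1/2$, an agent in $M$ with stake $\alpha$ pays at least $(1+\alpha)/2$. Hence
\[
\OPT\ge\frac{1+\beta}2\ge\beta.
\]
An agent $j\in N$ with $v_j=0$ has constant cost, which is at most $\OPT$. Any other $j\in N$ has $C_j(s_0)=C_j(1/2)=(1+v_j)/2\le\OPT$. Finally, each $i\in M$ has $C_i(0)\le C_i(s^*)\le\OPT$, so Lemma~\ref{lem:shape}(d) gives
\[
C_i(s_0)\le C_i(0)+\beta\le2\OPT.
\]
Thus $\MC(s_0)\le2\OPT$ in every case.

\noindent\textbf{Tight Example.} Take one agent at $-1$ on $L_1$ and one at $1$ on $L_2$, both interested in both facilities. Then $\alpha=\beta=1$, and the mechanism outputs $1/2$, with maximum cost $2$, whereas $\MC(0)=1$.
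\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:interval}.}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$. Place agent~1 at $x=1/2-\varepsilon$ on $L_1$ and agent~2 at $1/2+\varepsilon$ on $L_2$, both interested in both facilities. This instance is its own mirror image. Replacing $f$ by $\bar f$ if necessary, we may assume that the output is at least $1/2$. Agent~1 then pays $1-x$.

At any $s\in[0,1/2)$, she would pay $\max\{x,2s-x\}<1-x$. Since the mechanism is strategyproof and has outputs in $[0,1]$, its output is at least $1/2$ whatever location she reports.

If agent~1 is at $-1/2$, the maximum cost of the output is therefore at least $3/2$, while $\MC(0)=1/2+\varepsilon$. If she is at $0$, the social cost of the output is at least $1+(1/2-\varepsilon)$, while $\SC(0)=1/2+\varepsilon$. Letting $\varepsilon\to0$ proves both bounds.
\qed
\end{proof}

\end{document}
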